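# Ranking and synchronization via SVD for arbitrary scores: the effect of repeated normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given noisy differences $r_i-r_j$ on a random graph of mean degree $d$, the algorithms SVD-RS and SVD-NRS of d'Aspremont, Cucuringu and Tyagi estimate $r\in\mathbb R^n$ from two singular vectors of the measurement matrix. The second algorithm first normalizes this matrix, once, by its degrees. Existing guarantees require incoherent scores and show no gain from normalizing. We ask what happens when the normalization is repeated.

We prove that in the limit the incoherence requirement disappears. Under multiplicative noise, $O(n\log n)$ measurements recover *every* vector of distinct scores. The error at each item is $O(\sqrt{\log n/d})$ times the third quartile of its distances to the other items, which is minimax optimal. No fixed number of rounds achieves this. When one score lies far from the rest, the largest value tolerated is of order $d^{1/2}$ for SVD-RS, $d$ for SVD-NRS, and $d^{1+k/2}$ after $k\ge2$ rounds. The analysis rests on the fact that the doubly stochastic scaling of any finite metric has entries at most $4/n$.

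**Keywords:** ranking, synchronization, singular value decomposition, matrix scaling, incoherence, eigenvector localization.

## 1 Introduction

Suppose that $n$ items have unknown scores $r_1,\dots,r_n$, and that a noisy version of $r_i-r_j$ is recorded on each edge of a graph $G\sim G(n,p)$. Estimating the scores up to a shift is synchronization over the real line, and estimating their order is ranking. The measurements form a skew-symmetric matrix $H$ whose mean has rank two.

D'Aspremont, Cucuringu and Tyagi [7] built two algorithms on this observation. SVD-RS reads the scores from the leading singular plane of $H$. SVD-NRS does the same with $D^{-1/2}HD^{-1/2}$, where $D_{ii}=\sum_j|H_{ij}|$.

The normalization is meant for skewed data, and it usually helps on the real data sets of [7]. The theory does not explain why. For scores in $[0,M]$ with mean $\bar r$, the best available entrywise bounds [23] require
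$$np\gtrsim \frac{nM^2}{\|r-\bar r\mathbf 1\|^2}\,\log n \tag{1.1}$$
even for exact measurements, and they require more of SVD-NRS than of SVD-RS. For the Zipf scores $r_i=1/i$, condition (1.1) fails even on the complete graph.

The normalized matrix has unequal degrees of its own, so it can be normalized again. *What does each round of normalization achieve, and what happens in the limit?*

**Contributions.** We call the limiting algorithm SVD-BRS (Balanced Ranking and Synchronization). It has no tuning parameters.

- We prove an entrywise bound for SVD-BRS under a general noise model (Theorem 2). For multiplicative noise it holds for all distinct scores, with absolute constants, from $O(n\log n)$ measurements (Theorem 3). A lower bound matches it (Theorem 4).
- For scores with one outlying value, we find the order of the recovery threshold after any fixed number of rounds (Theorem 5). To our knowledge, this is the first proof that SVD-NRS can succeed where SVD-RS fails.
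- On the Gamma scores simulated in [7], SVD-RS fails on exact data up to order $n\log^2n$ measurements (Theorem 6).

**Outline.** Section 2 discusses earlier work. Section 3 gives the model and the algorithm. The results are stated in Section 4 and proved in Section 5, with the lemmas proved in the Appendix. Section 6 lists open questions.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis, and $\|\cdot\|$ for the Euclidean or spectral norm. For a matrix $A$, its $i$-th row is $A_i$, its largest row norm is $\|A\|_{2,\infty}$, and $|A|$ is its entrywise absolute value. Scalar functions act entrywise on vectors. Pearson correlation is denoted by $\operatorname{corr}$, and is zero if an argument is constant. Positive constants $C,c$ may change from line to line.

## 2 Related work

### 2.1 Ranking literature

Gleich and Lim [10] used the rank-two structure for matrix completion, under a coherence assumption on $r$. SVD ranking and a multiplicative noise model appear in Cucuringu [6]. The first guarantees are those of [7], in the Erdős–Rényi outliers (ERO) model. Multiplicative noise is left there for future work.

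Zhong and Ling [23] sharpened the entrywise analysis of both algorithms and reached $O(n\log n)$ measurements for $r_i=i$. Their work is the closest to ours. Like them, we use the leave-one-out method [1, 4, 22].

Qu et al. [16] connect matrix scaling with Luce choice models. In their setting the scaling factors are the estimated scores, whereas we use them as a preconditioner.

### 2.2 Matrix scaling literature

Repeated degree normalization is the symmetric version of the Sinkhorn–Knopp algorithm [17] studied in [11]. Scaling a matrix before its SVD is an established way to equalize noise variances [14, 15]. Rescaling vectors to equalize their leverage goes back to Tyler [20] and Forster [9].

Landa [13] proved concentration of the scaling factors for random matrices with entries in $[a,b]\subset(0,\infty)$, with constants polynomial in $b/a$. See also [8] for nonnegative entries. Our matrices are sparse, and their means have unbounded dynamic range. We use the triangle inequality in place of such bounds.

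The four-point inequality in Lemma 2 is familiar from quasi-Möbius geometry [3]. Lemma 4(d) follows the sparsification argument of [18]. Theorems 5 and 6 exploit the well-known dominance of stars in the spectra of sparse graphs [12].

## 3 Problem setup and main results

Let $r$ be nonconstant, and let $H$ be skew-symmetric with independent entries above the diagonal. Put $K=\mathbb E|H|$. We assume the following for some $\theta>0$, $\kappa\ge1$ and $q\in(0,1]$.

- **(A1)** $\mathbb EH_{ij}=\theta(r_i-r_j)$.
- **(A2)** $K_{ij}>0$ for $i\ne j$, and $K_{ij}\le\kappa(K_{il}+K_{lj})$ for all $i,j,l$.
- **(A3)** $|H_{ij}|\le K_{ij}/q$ almost surely.

The number $q$ acts as a sampling rate, and we set
$$\varepsilon=\sqrt{\frac{\log n}{nq}}.$$

Our main example is the **multiplicative noise model** $\mathrm{MN}(n,p,\eta)$. The scores are distinct and $G\sim G(n,p)$. We have $H_{ij}=0$ off the edges, and on each edge with $i<j$,
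$$H_{ij}=\xi_{ij}(r_i-r_j),\qquad |\xi_{ij}|\le1,\quad \mathbb E\xi_{ij}=\eta>0,\quad \mathbb E|\xi_{ij}|\ge\tfrac14 .$$
The $\xi_{ij}$ are independent of each other and of $G$, and their laws may differ. The model covers exact data ($\eta=1$), random sign flips, and the noise of [6] after halving the data.

In the **ERO model** of [7], $r\in[0,M]^n$, and each edge carries $r_i-r_j$ with probability $\eta$ and a uniform draw from $[-M,M]$ otherwise. It coincides with the MN model at $\eta=1$, and satisfies (A1)–(A3) for $0<\eta<1$.

### 3.1 Main idea: repeating the normalization

For a positive vector $w$, write $W=\operatorname{diag}(w)$. Normalizing $WHW$ by its degrees gives a matrix of the same form. Repeated normalization is therefore the iteration
$$w^{(0)}=\mathbf 1,\qquad w^{(k+1)}_i=\Big(w_i^{(k)}\big/(|H|w^{(k)})_i\Big)^{1/2}. \tag{3.1}$$
We say that $w$ *balances* a nonnegative symmetric matrix $B$ if $WBW$ is doubly stochastic.

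**Lemma 1.** *Let $B$ be symmetric and nonnegative with zero diagonal, and let $\sum_{i<j}B_{ij}(v_i+v_j)^2$ be positive definite. If a balancing vector exists, then it is unique, and (3.1) with $B$ in place of $|H|$ converges to it. One exists if $n\ge3$ and all off-diagonal entries are positive.*

> **Algorithm 1** ($\mathrm{SVD}_k$, for $0\le k\le\infty$)
>
> 1. Set $\hat w=w^{(k)}$, taking the limit if $k=\infty$.
> 2. Find the projector $\Pi$ onto the two leading left singular vectors of $\hat WH\hat W$.
> 3. Set $v=\Pi\hat w$.
> 4. Output $\hat r=H\hat Wv/(\theta\|v\|^2)$ and the ranking it induces.

The vector $\hat W\hat r$ lies in the leading singular space and is orthogonal to $v$. Up to sign, scale and shift, $\mathrm{SVD}_0$ is thus SVD-RS and $\mathrm{SVD}_1$ is SVD-NRS. We define **SVD-BRS** to be $\mathrm{SVD}_\infty$. As in the score theorems of [7], $\theta$ only fixes the scale. The ranking does not use it.

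The following invariance explains why the limit is special. In the MN model, a Möbius map $r_i\mapsto(ar_i+b)/(cr_i+d)$ multiplies $H$ on both sides by a diagonal matrix, up to a global sign. Balancing undoes this, so the balanced matrix changes only by signs. It cannot distinguish a very large score from an ordinary one.

**Computational complexity.** One round takes time linear in the number of edges. The limit minimizes a convex function (Appendix C) and can also be approximated by dedicated scaling algorithms [5].

### 3.2 Summary of main theoretical results

Let $\Delta_i$ be the smallest $t$ such that $|r_i-r_j|\le t$ for at least $3n/4$ indices $j$. We measure the error by
$$\mathcal L(\hat r,r)=\min_{\alpha\in\mathbb R}\max_i\frac{|\hat r_i-r_i-\alpha|}{\Delta_i}.$$
This is stronger than the $\ell_\infty$ error relative to the range of $r$, because a few extreme scores do not inflate $\Delta_i$ at the other items. In the MN model, SVD-BRS achieves $\mathcal L\lesssim\sqrt{\log n/(\eta^2np)}$ for every $r$.

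For comparison, take $n-1$ equally spaced scores in $[0,1]$ and one score $M$, and let $d=np$.

| Rounds | $0$ (SVD-RS) | $1$ (SVD-NRS) | $k\ge2$ | $\infty$ (SVD-BRS) |
|---|---|---|---|---|
| Order of the largest $M$ tolerated | $d^{1/2}$ | $d$ | $d^{1+k/2}$ | no limit |

## 4 Theoretical results

### 4.1 Analysis of SVD-BRS

Let $w$ balance $K$, and put $P=WKW$. In Theorems 1 and 2, the constants depend only on $\kappa$. We first show that the sample determines every weight to small relative error.

**Theorem 1 (Weights).** *Assume (A2), (A3) and $\varepsilon\le c$. With probability at least $1-n^{-5}$, the iteration (3.1) converges to a vector $\hat w$ with*
$$\|\log\hat w-\log w\|_\infty\le C\varepsilon .$$

To state the bound on the scores, define
$$\bar X=W(\mathbb EH)W,\qquad \sigma=\|\bar X\|,\qquad \mu=\sqrt n\,\|\bar X\|_{2,\infty}/\sigma .$$
Let $Q_i$ be the smallest $t$ such that $K_{ij}\le t$ for at least $3n/4$ indices $j$.

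**Theorem 2 (Scores, general noise).** *Assume (A1)–(A3) and $\varepsilon\le c\sigma$. With probability at least $1-n^{-5}$, there is $\alpha\in\mathbb R$ such that SVD-BRS satisfies*
$$|\hat r_i-r_i-\alpha|\le C\mu\varepsilon\,Q_i/\theta\qquad\text{for all } i.$$

Under multiplicative noise, $\sigma$ and $\mu$ are controlled whatever the scores are. This gives our main result.

**Theorem 3 (Scores and ranks, MN model).** *There is an absolute constant $C$ with the following property. Let $r$ have distinct entries, and suppose that*
$$\delta:=C\sqrt{\frac{\log n}{\eta^2np}}\le\frac12 .$$
*With probability at least $1-n^{-5}$, SVD-BRS satisfies $\mathcal L(\hat r,r)\le\delta$, and it correctly orders every pair with $|r_i-r_j|>4\delta\Delta_i$.*

**Example 1.** For $r_i=i$ we have $\Delta_i\le n$, so the maximum displacement is $O(\delta n)$. This is the rate of [23].

**Example 2.** Let $r_i=i^{-a}$ with $a>0$ fixed. The indices $j\ge n/4$ show that $\Delta_i\le4^ar_i$. For small $\delta$, item $i$ is therefore displaced by $O(\delta i)$ positions, and the top $\Omega(1/\delta)$ items are placed exactly. For $a\ge1$, the conditions of [7, 23] fail for every $p$.

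**Example 3.** In the ERO model with $\eta\le1/2$, the matrix $K$ is a metric with off-diagonal entries in $[pM/4,pM]$. We can take $q=p/4$, and all $w_i$ are of order $(npM)^{-1/2}$. Hence
$$\sigma\asymp\frac{\eta\|r-\bar r\mathbf 1\|}{M\sqrt n},\qquad \mu\lesssim\frac{\sqrt n\,\|r-\bar r\mathbf 1\|_\infty}{\|r-\bar r\mathbf 1\|}.$$
Up to constants, $\sigma/\varepsilon$ is the signal-to-noise ratio of [23], and Theorem 2 returns their bound $C(\varepsilon/\sigma)\|r-\bar r\mathbf 1\|_\infty$. So when the outliers themselves have size $M$, balancing leaves the known guarantee unchanged.

The rate in Theorem 3 is optimal in the worst case over $r$.

**Theorem 4 (Lower bound).** *Let $n$ be large, $\eta\le1/4$ and $\eta^2np\ge\log n$. For every estimator $\hat r$, there is an instance of $\mathrm{MN}(n,p,\eta)$ on which*
$$\mathcal L(\hat r,r)\ge\frac1{70}\sqrt{\frac{\log n}{\eta^2np}}$$
*with probability at least $1/2$.*

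### 4.2 Analysis of finitely many rounds

In this subsection the measurements are exact, $d=np$, and $d/\log n\to\infty$. The conclusions hold with probability tending to one. Put
$$\gamma_0=\tfrac12,\qquad\gamma_1=1,\qquad\gamma_k=1+\tfrac k2\quad(k\ge2).$$

**Theorem 5 (Thresholds).** *Fix $k\ge0$ and let $d=o(\sqrt n)$. Let $r_i=i/n$ for $i<n$, and let $r_n=M\ge2$. Write $\hat r'$ and $r'$ for the restrictions to $[n-1]$ of the output of $\mathrm{SVD}_k$ and of $r$.*

1. *If $M/d^{\gamma_k}\to0$, then $\operatorname{corr}(\hat r',r')=1-o(1)$.*
2. *If $M/d^{\gamma_k}\to\infty$, then $|\operatorname{corr}(\hat r',r')|\le1-c_k$ for a constant $c_k>0$.*

By Theorem 3, SVD-BRS estimates $r'$ up to a shift with entrywise error $o(1)$, for every $M$.

**Theorem 6 (Gamma scores).** *Let the scores be independent Gamma variables with fixed shape $a$ and scale $1$, independent of $G$. If $d\le(1-\delta)a^{-1}\log^2n$ for a fixed $\delta>0$, then SVD-RS satisfies $|\operatorname{corr}(\hat r,r)|\le1-c$, where $c=c(a,\delta)>0$.*

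Here $\Delta_i\lesssim1+r_i$, so the correlation of SVD-BRS tends to one.

**Remark.** Least squares is exact on exact data, but it has no analogue of Theorem 3. Take the scores of Theorem 5 with multiplicative noise, and subtract the normal equations at two neighbours $j,l$ of item $n$. The estimate of $r_n$ cancels. It follows that the other estimates have range at least $cM|\xi_{jn}-\xi_{ln}|/d-C$, which is unbounded in $M$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Put $\kappa'=4\kappa^2$ and
$$X=WHW,\qquad Z=X-\mathbb EX,\qquad Y=|X|-P.$$

**Step 1: A balanced metric is flat.**

**Lemma 2.** *For all $i,j,l$,*
$$P_{ij}\le\frac{\kappa'}n,\qquad P_{ij}\le\kappa'(P_{il}+P_{lj}),\qquad \frac1{w_i\|w\|_1}\le5\kappa^2Q_i .$$

**Step 2: Isolating the ill-conditioned direction.** The linearization of the balancing equations is governed by
$$\mathcal E(v)=v^T(I+P)v=\sum_{i<j}P_{ij}(v_i+v_j)^2 .$$
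This form can be arbitrarily close to singular, for instance when the scores form two tight clusters of equal size. We show that this happens in at most one direction.

A sign vector $s\in\{\pm1\}^n$ splits $[n]$ into sides $V_+$ and $V_-$. Call a pair *internal* if it lies within one side, and set
$$a_i=\sum_{j:\,s_j=s_i}P_{ij},\qquad m_\pm=\frac12\sum_{i\in V_\pm}a_i,\qquad m=m_++m_- .$$
From now on, $s$ is a fixed sign vector that minimizes $m$.

**Lemma 3.** *The following hold.*

1. *$a_i\le1/2$, $\ 0<m\le n/4$, and $|V_\pm|\ge n/2-m$.*
2. *$a_i\ge m_\pm/(\kappa'n)$ for $i\in V_\pm$, and $P_{ij}\le8\kappa'm/n$ for internal pairs.*
3. *$\|f\|^2+mt^2\le C\,\mathcal E(ts+f)$ for all $t\in\mathbb R$ and $f\perp s$.*
4. *$P_{ij}(v_i+v_j)^2\le C\,\mathcal E(v)/n$ for all $v,i,j$.*

**Step 3: Concentration.**

**Lemma 4.** *Let $\varepsilon\le1$. Fix an index $l$, a matrix $U$ with at most two columns, and numbers $|c_{ij}|\le2$. Each of the following holds with probability at least $1-O(n^{-10})$.*

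- *(a) $\|Z\|,\|Y\|\le C\varepsilon$.*
- *(b) $\|Z_lU\|,\|Y_lU\|\le C\varepsilon\|U\|_{2,\infty}$.*
- *(c) $\big|\sum_{\rm internal}c_{ij}Y_{ij}\big|\le C\varepsilon m$.*
- *(d) $\big|\sum_{i<j}Y_{ij}(v_i+v_j)^2\big|\le C\varepsilon\,\mathcal E(v)$ for all $v$.*
- *(e) $\big|\sum_jc_{lj}Y_{lj}(v_l+v_j)\big|\le C\varepsilon\,\mathcal E(v)^{1/2}$ for all $v$.*

Sections 5.1 and 5.2 apply this lemma $O(n^2)$ times, sometimes conditionally on the entries outside row and column $l$. We work on the intersection of these events. Small $\varepsilon$ forces $n$ to be large, so the intersection has probability at least $1-n^{-5}$.

**Step 4: Leaving out one row.** Let $\rho\le1/3$ be a constant chosen in Step 5. No constant $C$ below depends on $\rho$. Define
$$\Phi(x)=\sum_{i<j}|X_{ij}|e^{x_i+x_j}-\sum_ix_i .$$
Let $\Phi^l$ be the same function with $|X_{lj}|$ replaced by $P_{lj}$ for all $j$. Let $h$ and $h^l$ be the least-norm minimizers of $\Phi$ and $\Phi^l$ on the box $[-\rho,\rho]^n$. Then $h^l$ is independent of row $l$.

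By Lemma 4(d), the Hessian of $\Phi$ dominates $(I+P)/4$ on the box. For $y=h-h^l$, optimality gives $\langle\nabla\Phi(h),y\rangle\le0\le\langle\nabla\Phi^l(h^l),y\rangle$. Hence, by Lemma 4(e),
$$\tfrac14\mathcal E(y)\le\langle\nabla\Phi^l(h^l)-\nabla\Phi(h^l),y\rangle=-\sum_jY_{lj}e^{h^l_l+h^l_j}(y_l+y_j)\le C\varepsilon\,\mathcal E(y)^{1/2}.$$

By Lemma 3(3), $y$ is within Euclidean distance $C\varepsilon$ of $ts$, where $t=\langle y,s\rangle/n\in[-1,1]$. We cover the possible values of $t$ by a grid. The family
$$\mathcal G_l=\{h^l+(j/n)s:\ j\in\mathbb Z,\ |j|\le n\}$$
is independent of row $l$. Since $n^{-1/2}\le\varepsilon$,
$$\text{some } g\in\mathcal G_l\text{ satisfies }\|h-g\|\le C\varepsilon. \tag{5.1}$$
Apply Lemma 4(b) to $e^g$ for every $g\in\mathcal G_l$. The choice (5.1) then gives
$$|Y_le^h|\le|Y_le^g|+\|Y\|\,\|e^h-e^g\|\le C\varepsilon\qquad\text{for every } l. \tag{5.2}$$

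**Step 5: Putting it together.** Write $h=ts+f$ with $f\perp s$. Replacing $s$ by $-s$ if necessary, we have $0\le t\le\rho$. Since $\nabla\Phi(0)=Y\mathbf 1$ and $\langle\nabla\Phi(h),h\rangle\le0$, Lemma 4(a,c) yields
$$\tfrac14\mathcal E(h)\le-\langle Y\mathbf 1,h\rangle\le C\varepsilon\big(\sqrt n\,\|f\|+mt\big).$$
Together with Lemma 3(3), this gives
$$\|f\|^2+mt^2\le C\varepsilon^2n. \tag{5.3}$$

By Lemma 2, it follows that $\sum_jP_{ij}|f_j|\le C\varepsilon$ for each $i$. Using (5.2),
$$\tau_i:=\sum_j|X_{ij}|e^{h_j}=\sum_jP_{ij}e^{ts_j}+O(\varepsilon)=1-s_i(1-2a_i)t+O(t^2+\varepsilon).$$
Minimizing $\Phi$ in coordinate $i$ shows that $h_i$ is the projection of $-\log\tau_i$ onto $[-\rho,\rho]$. This projection is $1$-Lipschitz and fixes $s_i(1-2a_i)t$. Therefore
$$h_i=s_i(1-2a_i)t+O(t^2+\varepsilon). \tag{5.4}$$

It remains to prove $t\le C\varepsilon$. If $m\ge n/32$, this follows from (5.3), so suppose $m<n/32$. Then each side has at least $15n/32$ vertices, while at most $8m<n/4$ vertices have $a_i>1/4$. Each side thus contains at least $n/5$ vertices with $a_i\le1/4$. By Lemma 3(1,2),
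$$\sum_{\rm internal}P_{ij}(1-a_i-a_j)=\sum_ia_i\big(\tfrac12-a_i\big)\ge\frac m{20\kappa'}. \tag{5.5}$$

Choose $\rho$ small, and then $\varepsilon$ small compared with $\rho$. By (5.4), $s_ih_i>-\rho$ for all $i$. So $-s$ is a feasible direction at $h$, and
$$0\ge\langle\nabla\Phi(h),s\rangle=\langle Y\mathbf 1,s\rangle+\sum_{\rm internal}2s_i|X_{ij}|\big(e^{h_i+h_j}-1\big).$$
For an internal pair, (5.4) gives
$$2s_i(e^{h_i+h_j}-1)=4(1-a_i-a_j)t+O(t^2+\varepsilon).$$
Apply Lemma 4(c) with the coefficients $2s_i$, $1$ and $1-a_i-a_j$, and use (5.5). We obtain
$$0\ge m\Big(\frac t{5\kappa'}-Ct^2-C\varepsilon\Big).$$
Since $t\le\rho$ and $\rho$ is small, $t\le C\varepsilon$.

Now (5.4) gives $\|h\|_\infty\le C\varepsilon<\rho$. Hence $h$ is interior and $\nabla\Phi(h)=0$. This says that $\hat w_i=w_ie^{h_i}$ balances $|H|$. Lemma 4(d) supplies the definiteness required in Lemma 1, which gives convergence. ∎

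### 5.2 Proof of Theorem 2

Put $F=\operatorname{diag}(e^h)$ and $\hat X=FXF=\hat WH\hat W$. Since $|\bar X|\le P$ entrywise, $\sigma\le1$. Theorem 1 and Lemma 4(a) give $\|\hat X-\bar X\|\le C\varepsilon$. We use the following version of Wedin's bound [21].

**Lemma 5.** *Let $A,A'$ be skew-symmetric and within $\sigma/4$ of a rank-two skew-symmetric matrix of norm $\sigma$. Let $\Pi,\Pi'$ project onto their leading singular planes, and let $U'$ be an orthonormal basis of the second plane. Then $A'U'=\|A'\|U'J$ for an orthogonal $J$, and*
$$\|\Pi-\Pi'\|\le2\|(A-A')U'\|/\sigma .$$

**Step 1: Decoupling a row from the singular plane.** Let $\nu=\|\Pi\|_{2,\infty}$. Fix $l$, and let $Z^l$ be $Z$ with row and column $l$ set to zero. For $g\in\mathcal G_l$, put
$$F'=\operatorname{diag}(e^g),\qquad X'=F'(\bar X+Z^l)F'.$$
Let $U'$ be an orthonormal basis of the leading singular plane of $X'$, chosen as a function of $X'$. Put $\nu'=\|U'\|_{2,\infty}$. These objects are independent of row $l$, so Lemma 4(b) gives $\|Z_lF'U'\|\le C\varepsilon\nu'$ for all $g\in\mathcal G_l$.

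Now take the $g$ in (5.1), and set $R=F(F')^{-1}$. Then $\|X'-\bar X\|\le C\varepsilon$. Moreover, $\|R-I\|_F\le C\varepsilon$, so $\|(R-I)U'\|\le C\varepsilon\nu'$. It follows that
$$\|Z_lFU'\|\le\|Z_lF'U'\|+\|Z\|\,\|(F-F')U'\|\le C\varepsilon\nu'. \tag{5.6}$$

We have the decomposition
$$\hat X-X'=RX'(R-I)+(R-I)X'+F(e_lZ_l-Z_l^Te_l^T)F .$$
Each term, applied to $U'$, has norm at most $C\varepsilon\nu'$. For the second term use $X'U'=\|X'\|U'J$. For the third use (5.6) and $\|Z_l\|\le C\varepsilon$.

Lemma 5 now gives $\|\Pi-\Pi'\|\le C\varepsilon\nu'/\sigma$. Hence $\nu'\le\nu+C\varepsilon\nu'/\sigma$, and so $\nu'\le2\nu$. By (5.6),
$$\|Z_lF\Pi\|\le\|Z_lFU'\|+C\|Z\|\,\|\Pi-\Pi'\|\le C\varepsilon\nu. \tag{5.7}$$

**Step 2: Bounding $\nu$.** For every $l$,
$$\tfrac34\sigma\|\Pi_l\|\le\|(\hat X\Pi)_l\|\le C\|\bar X_l\|+C\varepsilon\nu .$$
Maximizing over $l$ and using $\varepsilon\le c\sigma$ gives $\nu\le C\mu/\sqrt n$.

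**Step 3: Putting it together.** The range of $\bar X$ contains $w$. By Lemma 5 and Theorem 1, $v=\Pi\hat w$ satisfies $\|v-w\|\le C\varepsilon\|w\|/\sigma$. Thus
$$\|v\|\ge\frac{\|w\|}2\ge\frac{\|w\|_1}{2\sqrt n}.$$
We have $H=\theta(r\mathbf 1^T-\mathbf 1r^T)+W^{-1}ZW^{-1}$ and $\langle\hat w,v\rangle=\|v\|^2$. Therefore
$$\hat r_i=r_i+\alpha+\frac{Z_iFv}{\theta w_i\|v\|^2},\qquad \alpha=-\frac{\langle r,\hat Wv\rangle}{\|v\|^2}.$$
By (5.7) and Lemma 2, the last term has absolute value at most
$$\frac{C\varepsilon\nu}{\theta w_i\|v\|}\le\frac{C\varepsilon\mu}{\theta w_i\|w\|_1}\le\frac{C\mu\varepsilon Q_i}\theta .\qquad∎$$

### 5.3 Proof of Theorem 3

In the MN model, $p|r_i-r_j|/4\le K_{ij}\le p|r_i-r_j|$. So (A1)–(A3) hold with $\theta=\eta p$, $\kappa=4$ and $q=p/4$. Moreover,
$$Q_i\le p\Delta_i,\qquad \eta P\le|\bar X|\le4\eta P\quad\text{entrywise}.$$

A rank-two skew-symmetric matrix has two equal nonzero singular values. Hence
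$$2\sigma^2=\|\bar X\|_F^2\ge\eta^2\|P\|_F^2\ge\eta^2 .$$
Lemma 2 gives $\|P_i\|^2\le\kappa'/n$, so $\mu\le C$. Theorem 2 now yields $\mathcal L\le\delta$ when the constant in $\delta$ is large enough.

For the ranks, note that $\Delta_j\le\Delta_i+|r_i-r_j|$. If $\hat r$ ties or reverses $i$ and $j$, then
$$|r_i-r_j|\le\delta(\Delta_i+\Delta_j)\le2\delta\Delta_i+\tfrac12|r_i-r_j|.$$
Thus $|r_i-r_j|\le4\delta\Delta_i$. ∎

### 5.4 Proof of Theorem 4

Put $\delta=\frac1{10}\sqrt{\log n/(\eta^2np)}\le\frac1{10}$ and $n_1=\lceil3n/4\rceil$. Let $r^0_i=2^i$, and let $r^k=r^0+\delta2^ke_k$ for $n_1<k\le n$. The ratios
$$\tau_{ij}=\frac{r^k_i-r^k_j}{r^0_i-r^0_j}$$
satisfy $|\tau_{ij}-1|\le2\delta$, and equal $1$ unless $k\in\{i,j\}$.

Under hypothesis $k$, each edge carries $\pm(r^0_i-r^0_j)/2$, with a sign of mean $2\eta\tau_{ij}$. This is an MN instance with scores $r^k$ and $\xi_{ij}=\pm1/(2\tau_{ij})$. Hypothesis $0$ is defined in the same way with all $\tau_{ij}=1$. Bounding the Kullback–Leibler divergence of each sign by its $\chi^2$ divergence gives
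$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le np\,\frac{16\eta^2\delta^2}{1-4\eta^2}\le0.22\log n.$$
By Fano's inequality, any rule for identifying $k$ errs with average probability at least
$$1-\frac{0.22\log n+\log2}{\log(n-n_1)}\ge\frac12 .$$

Under every hypothesis, $\Delta_1+\Delta_j\le3\cdot2^j$ for $j>n_1$. If $\mathcal L\le\delta/7$, then $\hat r_j-\hat r_1$ is within $\frac37\delta2^j$ of $r_j-r_1$ for all these $j$. This identifies $k$, and the theorem follows. ∎

### 5.5 Proof of Theorem 5

Constants may now depend on $k$. Primes denote restriction to $[n-1]$. Let $N$ be the set of neighbours of item $n$, let $B=[n-1]\setminus N$, and let $\Lambda=(r_i-r_j)_{i,j<n}$.

The set $N$ is independent of $H'$. By Bernstein's inequality, with probability tending to one, all degrees lie in $[d/2,2d]$ and
$$\|H'-p\Lambda\|=o(d),\qquad\big\||H'|-p|\Lambda|\big\|=o(d),\qquad\min_{i<n}\sum_{j\in B}|H_{ij}|\ge cd .$$

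**Step 1: Tracking the weights.** We may start from $w^{(0)}=d^{-1/2}\mathbf 1$, which changes neither the later iterates nor the output. Define
$$x_0=M,\quad y_0=1,\qquad x_{t+1}=\sqrt{\frac{x_t}{y_t}},\quad y_{t+1}=\sqrt{\frac{y_t}{1+x_t/d}} .$$
Then $y_t\le1\le x_t$. We claim that $\sqrt d\,w^{(t)}_i$ has order $1$ on $B$, order $y_t$ on $N$, and order $x_t/M$ at $n$. Indeed, if this holds at round $t$, then $(|H|w^{(t)})_i/\sqrt d$ has the respective orders $1$, $1+x_t/d$ and $My_t$. The claim follows from (3.1) by induction.

In the rest of this proof, $w=w^{(k)}$ and
$$X=WHW=\begin{pmatrix}X'&b\\-b^T&0\end{pmatrix},\qquad X_0=pW'\Lambda W'.$$
The matrix $X_0$ has rank two and norm of order $1$, and $\|X'-X_0\|=o(1)$. Also $\|b\|\asymp x_ky_k/\sqrt d$, so
$$\|b\|^2\asymp\frac{M^2}d\quad(k=0),\qquad\|b\|^2\asymp\frac{x_{k-1}}{d+x_{k-1}}\quad(k\ge1). \tag{5.8}$$

**Step 2: Locating the threshold.** For $k\ge1$, we show that $x_{k-1}/d$ tends to $0$ in case 1 and to $\infty$ in case 2. This is immediate for $k=1$. The recursion gives $x_1^2=M$ and $x_{t+2}^2=x_{t+1}^2(1/x_t+1/d)^{1/2}$. Hence, for $k\ge2$,
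$$x_{k-1}^2=M\prod_{t=0}^{k-3}\Big(\frac1{x_t}+\frac1d\Big)^{1/2}\ge d^2\,\frac M{d^{\gamma_k}} .$$
This settles case 2.

The recursion also gives $x_{t+1}\le2x_t$. If $x_{k-1}\gtrsim d$ along a subsequence, then all earlier $x_t$ are $\gtrsim d$. The displayed inequality then reverses up to a constant, so $M\gtrsim d^{\gamma_k}$. This settles case 1.

**Step 3: Recovery in case 1.** By (5.8), $\|b\|=o(1)$. We have $\|w'\|\asymp p^{-1/2}$, while $w_n\lesssim d^{-1/2}$ because $x_k\lesssim M$. The range of $X_0$ contains $w'$, so Lemma 5 gives $\|v'-w'\|=o(\|w'\|)$.

The output is a positive multiple of $z=HWv$, and
$$z'=H'W'v'+(W')^{-1}b\,v_n .$$
The first term equals $\beta r'+\beta_0\mathbf 1$ up to an error of norm $o(\sqrt n)$, where $\beta=p\langle w',v'\rangle\asymp1$ and $\beta_0=O(1)$.

For the second term, the last coordinate of $\|X\|^2v=-X^2v=-XWz$ reads $\|X\|^2v_n=b^TW'z'$. The weights are comparable on $N$, which supports $b$. So the second term has norm $O(\|b\|^2\|z'\|)=o(\|z'\|)$. Thus $\|z'-\beta r'-\beta_0\mathbf 1\|=o(\sqrt n)$, which proves part 1.

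**Step 4: The star dominates in case 2.** We show that $\|X'\|\le(1-c)\|X\|$. For $k=0$ this holds because $\|X\|\ge\|b\|\to\infty$.

Let $k\ge1$, and let $\tilde b$ be the analogue of $b$ at round $k-1$. At that round, each $j\in N$ has degree $(1+O(d/x_{k-1}))|\tilde b_j|$, and item $n$ has degree $\|\tilde b\|_1$. Hence
$$\|X\|^2\ge\|b\|^2=(1-o(1))\sum_{j\in N}\frac{|\tilde b_j|}{\|\tilde b\|_1}=1-o(1).$$

Next we bound $\|X_0\|$. The matrix $|X|$ is a normalized adjacency matrix and has norm $1$. So the top eigenvalue $\lambda_+$ of $|X_0|$ is at most $1+o(1)$.

The identity $|x-y|=\int(1_{x>t}-1_{y>t})^2dt$ shows that $|\Lambda|$ is negative semidefinite on $\mathbf 1^\perp$. Thus $\lambda_+$ is the only positive eigenvalue of $|X_0|$. The others sum to $-\lambda_+$, since the trace is zero. Let $-\lambda_-$ be the smallest eigenvalue. On $B$, the entries of $|X_0|$ are at least $c|r_i-r_j|/n$, so
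$$\lambda_+^3-\lambda_-^3\ge\operatorname{tr}\big(|X_0|^3\big)\ge c.$$
It follows that
$$2\|X_0\|^2=\|X_0\|_F^2\le\lambda_+^2+\lambda_+\lambda_-\le2-c .$$
This proves the claim.

**Step 5: Localization.**

**Lemma 6.** *Let $X\neq 0$ be skew-symmetric and supported on the edges of a graph. Suppose that deleting a vertex set $T$ leaves a matrix $X'$ with $\|X'\|^2\le(1-c)\|X\|^2$. Let $S$ be the set of vertices within distance two of $T$. Then every $u$ in the leading singular space of $X$ satisfies $\|u_{S\setminus T}\|\ge c\|u_{T^c}\|$.*

Apply this with $T=\{n\}$ and $u=Wz=Xv$. The set $S'=S\setminus T$ has size $O(d^2)=o(n)$. The weights are $O(d^{-1/2})$ on $S'$ and of order $d^{-1/2}$ outside $S$. Hence $\|z_{S'}\|\ge c\|z'\|$.

Centering $z'$ changes its restriction to $S'$ by $o(\|z'\|)$ and does not increase its norm. So the centered vector still has a constant fraction of its squared norm on $S'$. The centered $r'$ has only an $o(1)$ fraction there. By Cauchy–Schwarz, $|\operatorname{corr}(z',r')|\le1-c_k$. ∎

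### 5.6 Proof of Theorem 6

The largest score is $(1+o(1))\log n$. Its vertex has $(1+o(1))d$ neighbours, whose mean score is $O(1)$. The norm of its row therefore gives
$$\|H\|\ge(1-o(1))\sqrt d\log n.$$

For a small constant $\tau>0$, let $T=\{i:r_i>\tau\log n\}$. Then $|T|\le n^{1-\tau/2}$. Let $A$ be the adjacency matrix of $G$, so that $H=\operatorname{diag}(r)A-A\operatorname{diag}(r)$. We have $\|A-\mathbb EA\|\le C\sqrt d$ (Appendix B). After deleting $T$, the remaining matrix satisfies
$$\|H'\|\le p\sqrt n\,\|r-\bar r\mathbf 1\|+C\tau\sqrt d\log n\le\big(\sqrt{1-\delta}+C\tau+o(1)\big)\sqrt d\log n ,$$
where we used that the scores have variance $a$.

For small $\tau$, Lemma 6 puts a constant fraction of $\|\hat r\|^2$ on a set $S$ of size $O(|T|d^2)=o(n)$. The scores have a finite fourth moment, so $\sum_{i\in S}(r_i-\bar r)^2=o(n)$. We conclude as in Step 5 of Section 5.5. ∎

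## 6 Conclusion and future directions

SVD-RS and SVD-NRS are the first two members of a sequence of algorithms. Each further round tolerates a polynomially larger outlying score. Under multiplicative noise, the limit needs no assumption on the scores beyond their being distinct.

Three questions remain open. We have not bounded the number of rounds after which the guarantee of Theorem 3 applies. Theorem 4 is a worst-case bound, and faster rates may be possible for particular score vectors. Finally, Theorem 1 holds for every finite metric, so it may help to remove incoherence assumptions from distance geometry in higher dimensions.

## Appendix A: Matrix perturbation lemmas

**Proof of Lemma 5.** By Weyl's inequality, both matrices have two equal leading singular values of at least $3\sigma/4$, and all others are at most $\sigma/4$. Each leading plane is an eigenspace of the square of the matrix. It is therefore invariant, and the matrix acts on it as a multiple of a quarter turn. This gives $J$.

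Since $A$ commutes with $\Pi$,
$$\tfrac34\sigma\|(I-\Pi)U'\|\le\|(I-\Pi)A'U'\|\le\tfrac14\sigma\|(I-\Pi)U'\|+\|(A-A')U'\| .$$
Finally, $\|\Pi-\Pi'\|=\|(I-\Pi)U'\|$ for projectors of equal rank. ∎

**Proof of Lemma 6.** Normalize so that $\|X\|=1$, and put $u'=u_{T^c}$. For $i\notin S$, we have $((X')^2u')_i=(X^2u)_i=-u_i$. So $y=(I+(X')^2)u'$ is supported on $S\setminus T$. Since $cI\preceq I+(X')^2\preceq I$,
$$c\|u'\|^2\le\langle u',y\rangle\le\|u_{S\setminus T}\|\,\|u'\|.\qquad∎$$

## Appendix B: Concentration inequalities

We use two published results.

First, if $A$ is the adjacency matrix of $G(n,p)$ and $np/\log n\to\infty$, then $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability tending to one [2, Corollary 3.12 and Remark 3.13].

The second is the matrix Bernstein inequality [19, Theorem 1.6]. Let $B_k$ be independent centered matrices with both dimensions at most $n$. Suppose that $\|B_k\|\le R$, and that $\sum\mathbb EB_kB_k^T$ and $\sum\mathbb EB_k^TB_k$ have norm at most $V$. Then
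$$\mathbb P\Big(\Big\|\sum_kB_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).$$

**Proof of Lemma 4.** If $R,V\le C/(nq)$ and $\varepsilon\le1$, the sum above is $O(\varepsilon)$ with probability at least $1-n^{-10}$. We check these two bounds in each case.

By (A3), both $Y_{ij}$ and $Z_{ij}$ are bounded by $2P_{ij}/q$ and have variance at most $P_{ij}^2/q$. Parts (a) and (b) follow from $P_{ij}\le\kappa'/n$ and $\sum_jP_{ij}=1$. For (c), use the summands $c_{ij}Y_{ij}/m$, together with Lemma 3(2) and $\sum_{\rm internal}P_{ij}=m$.

For the last two parts, put $b_{ij}=(I+P)^{-1/2}(e_i+e_j)$. The inverse exists by Lemma 3(3). By Lemma 3(4) and the definition of $\mathcal E$,
$$P_{ij}\|b_{ij}\|^2\le\frac Cn,\qquad\sum_{i<j}P_{ij}b_{ij}b_{ij}^T=I .$$
So the summands $Y_{ij}b_{ij}b_{ij}^T$ have $R,V\le C/(nq)$, which gives (d).

The vectors $c_{lj}Y_{lj}b_{lj}$ have norm at most $C/(nq)$, and their expected squared norms sum to at most $C\sum_jP_{lj}/(nq)$. Pairing their sum with $(I+P)^{1/2}v$ gives (e). ∎

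## Appendix C: Proofs of the lemmas on balancing

**Proof of Lemma 1.** This is standard (see [11]), and we include the short argument. The function
$$\Psi(x)=\sum_{i<j}B_{ij}e^{x_i+x_j}-\sum_ix_i$$
is strictly convex, and $x$ is a critical point exactly when $e^x$ balances $B$. This gives uniqueness. If a critical point exists, the sublevel sets are compact.

Let $d_i$ be the row sums of the scaled matrix at $x$. One round adds $y_i=-\frac12\log d_i$ to $x_i$. Since $e^{y_i+y_j}\le\frac12(e^{2y_i}+e^{2y_j})$,
$$\Psi(x+y)\le\Psi(x)-\tfrac12\sum_i(d_i-1-\log d_i).$$
Hence all row sums tend to $1$, and the iterates converge to the critical point.

For existence, write $\Psi$ as the sum over $i<j$ of $B_{ij}e^{x_i+x_j}-(x_i+x_j)/(n-1)$. If all these $B_{ij}$ are positive and $n\ge3$, this is coercive. ∎

In the next two proofs we use that, for every $T\subseteq[n]$, double stochasticity gives
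$$\sum_{j,l\in T}P_{jl}\ge2|T|-n. \tag{C.1}$$

**Proof of Lemma 2.** The balancing equations read $1/w_i=\sum_lK_{il}w_l$. By (A2),
$$n=\sum_{j,l}w_jw_lK_{jl}\le\frac{2\kappa\|w\|_1}{w_i},\qquad \|w\|_1K_{ij}\le\kappa\Big(\frac1{w_i}+\frac1{w_j}\Big).$$
Therefore $P_{ij}\le\kappa(w_i+w_j)/\|w\|_1\le4\kappa^2/n$.

For the second claim, we show that
$$K_{ij}K_{kl}\le4\kappa^2(K_{ik}K_{jl}+K_{il}K_{jk}).$$
By symmetry, we may assume that $K_{ik}$ is the smallest of the four factors on the right. Then $K_{ij}\le2\kappa K_{jk}$ and $K_{kl}\le2\kappa K_{il}$, which proves the inequality. Now multiply it by $w_iw_jw_kw_l$ and sum over $k$.

For the third claim, let $T=\{j:K_{ij}\le Q_i\}$ and $\omega=\sum_{j\in T}w_j$. Entries of $K$ within $T$ are at most $2\kappa Q_i$, so (C.1) gives $n\le4\kappa Q_i\omega^2$. For $j\in T$, (A2) gives
$$\frac1{w_i}\le\kappa\Big(Q_i\|w\|_1+\frac1{w_j}\Big).$$
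Averaging over $j\in T$ with weights $w_j/\omega$, and using $\omega\le\|w\|_1$, we obtain
$$\frac1{w_i\|w\|_1}\le\kappa Q_i+\frac{\kappa n}{\omega^2}\le5\kappa^2Q_i.\qquad∎$$

**Proof of Lemma 3.** (1) Flipping $s_i$ changes $m$ by $1-2a_i$, so $a_i\le1/2$ and $m\le n/4$. Since $n\ge3$, some pair is internal, and $m>0$. Summing the rows of $P$ over each side gives $|V_+|-|V_-|=2(m_+-m_-)$, so $|V_\pm|\ge n/2-m$.

(2) Sum $P_{jl}\le\kappa'(P_{ij}+P_{il})$ over the pairs $\{j,l\}$ on the side of $i$. This gives $m_\pm\le\kappa'na_i$, and the argument applies to every sign vector. For an internal pair $\{i,j\}$, average $P_{ij}\le\kappa'(P_{il}+P_{jl})$ over the at least $n/4$ vertices $l$ of its side, and use $a_i+a_j\le2m$.

(3) Let $\lambda\le\lambda'$ be the two smallest eigenvalues of $I+P$. We bound each from below.

Let $g$ be an eigenvector for $\lambda$ with $\|g\|^2=n$. Since $P$ has trace zero, $\lambda<1$ and $g\perp\mathbf 1$. So the positive and negative parts of $g$ have equal $\ell_1$ norm. Let $\tilde s$ be a sign vector agreeing with the signs of $g$, with associated quantities $\tilde a_i$ and $\tilde m\ge m$. Then $((I+P)\tilde s)_i=2\tilde a_i\tilde s_i$. By the first inequality of part (2),
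$$\lambda\|g\|_1=2\sum_i\tilde a_i|g_i|\ge\frac{\tilde m\,\|g\|_1}{\kappa'n}.$$
Hence $\lambda\ge m/(\kappa'n)$.

Next, join $i$ and $j$ in a graph $\Gamma$ when $P_{ij}>1/(10\kappa'n)$. By Lemma 2, entries of $P$ among the non-neighbours of any vertex (including the vertex itself) are at most $1/(5n)$. By (C.1), there are at most $3n/5$ such vertices. So $\Gamma$ has minimum degree at least $2n/5$.

The normalized adjacency matrix of $\Gamma$ therefore has squared Frobenius norm at most $5/2$. One of its eigenvalues is $1$, so at most one is below $-\sqrt3/2$. Thus, on a subspace of codimension one,
$$\mathcal E(v)\ge\frac1{10\kappa'n}\sum_{\{i,j\}\in\Gamma}(v_i+v_j)^2\ge\frac{1-\sqrt3/2}{25\kappa'}\|v\|^2 .$$
This shows that $\lambda'\ge c$.

Now write $v=ts+f=t'g+f'$ with $f'\perp g$. The two eigenvalue bounds give
$$mt^2\le\kappa'\mathcal E(v),\qquad m(t')^2\le\kappa'\mathcal E(v),\qquad\|f'\|^2\le C\mathcal E(v).$$
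Since $\|g\|=\|s\|$,
$$\operatorname{dist}(g,\mathbb Rs)^2=\operatorname{dist}(s,\mathbb Rg)^2\le\frac{\mathcal E(s)}{\lambda'}=\frac{4m}{\lambda'} .$$
Hence $\|f\|=\operatorname{dist}(v,\mathbb Rs)\le\|f'\|+C|t'|\sqrt m\le C\mathcal E(v)^{1/2}$.

(4) For a pair that is not internal, $v_i+v_j=f_i+f_j$ and $P_{ij}\le\kappa'/n$. For an internal pair there is an extra term $\pm2t$, but we also have $P_{ij}\le8\kappa'm/n$. In both cases,
$$P_{ij}(v_i+v_j)^2\le\frac Cn\big(\|f\|^2+mt^2\big),$$
and part (3) completes the proof. ∎
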